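\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{remark}{Remark}
\newcommand{\dt}{\delta t}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\nn}{\mathsf{n}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Stable Predictions from Noisy Pixel Data: A Sharp CFL Condition for Trained Convolutional Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Small convolutional networks can represent finite difference discretizations of PDEs, but this does not tell us whether training selects a convergent one. In practice, stability is encouraged by adding noise to the training inputs. This paper analyzes the global minimizer of the noise-injected loss, for smooth Gaussian data and a receptive field of width $N$, as the mesh size $h$ tends to zero. For linear advection and odd $p\le N-2$, we prove that the trained network is stable for all noise levels $\varepsilon\ge h^{p+1/2}$ if and only if the Courant number does not exceed the smallest positive zero of the discrete Chebyshev polynomial of degree $p+1$. This limit grows linearly with $N$. Without noise, every non-integer Courant number above one is unstable, whatever $N$ is. The proof rests on an extension of the Iserles--Strang stability theorem from interpolation to least-squares fitting of any odd degree. We then show that trained networks converge to smooth solutions of nonlinear PDEs, with any odd order for first-order equations in one dimension, and with order two for reaction-diffusion equations in any dimension. The scheme producing the training labels need not be stable.
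\end{abstract}

\section{Introduction}

The numerical simulation of time-dependent partial differential equations (PDEs) relies on two properties of a scheme, consistency and stability. For explicit finite difference methods, stability takes the form of a Courant--Friedrichs--Lewy (CFL) condition, which can be checked before a simulation starts. Convolutional neural networks (CNNs) trained to map one snapshot of a solution to the next are also explicit local schemes \cite{long,stachenfeld}. Their coefficients, however, come from minimizing a loss, and they are delivered without a CFL condition. A common safeguard is to perturb the training inputs with noise \cite{bishop,sanchez,stachenfeld}.

Our starting point is the work of Celledoni, Jackaman, Murari, and Owren \cite{cjmo}. They prove that two-layer CNNs with few channels exactly represent finite difference discretizations of PDEs with quadratic nonlinearities. Their error analysis concerns one time step and suitably chosen weights. The behavior of trained networks over many steps is studied experimentally, and there noise injection helps for linear advection but harms for the heat equation. This leaves open which scheme the loss selects, and when that scheme converges.

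The goal of this paper is to answer these questions for the global minimizer of the expected loss. We show that the noise level selects the order of the method. If $h^{p+1}\ll\varepsilon\ll h^p$, the network in effect fits a polynomial of degree $p$ to its receptive field by least squares and advances that polynomial in time. For advection and every odd $p$, we determine the exact stability interval of this scheme (theorem \ref{thm:ls}), and from it the exact CFL condition of the trained network (theorem \ref{thm:adv}). We then prove convergence, with rates, for nonlinear first-order and reaction-diffusion equations (theorem \ref{thm:nonlinear}). The estimates hold for all smooth solutions satisfying the CFL condition, including those outside the support of the training distribution.

The closest analysis of noise injection is that of Floryan \cite{floryan}. For a linear system of fixed dimension and an unconstrained matrix model, he shows that noise damps the learned dynamics along the principal directions of the data, at the cost of a bias. A local model behaves differently: we will see that it can remain unstable in the presence of noise. Recent work formalizes the trade-off between bias and robustness \cite{liu} and studies the Jacobians of trained emulators \cite{ainslie}. The latter paper notes that rigorous stability results are largely confined to the linear case. We know of no earlier convergence theorem under mesh refinement for minimizers of the noise-injected loss.

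Our analysis draws on two further lines of research. The first is the flat limit of kernel methods, in which interpolation and Gaussian process regression become polynomial interpolation and regression \cite{driscoll,bu,batu}. This is the mechanism that selects the order, and we prove the quantitative versions needed for time stepping. The second is the stability theory of polynomial formulas. Iserles and Strang \cite{is} characterized the stable advection schemes based on interpolation. For least-squares, or Savitzky--Golay \cite{sg}, formulas, stability has been studied at the midpoint of the window, that is, at Courant number zero \cite{wilf,lorch,greville,trench67,trench72}. To our knowledge, the stability interval at general degree and width is new, and it is the main difficulty in this paper.

The paper is organized as follows. Section \ref{se:setting} describes the learning problem. Section \ref{se:ls} determines the stability interval of the least-squares schemes. Sections \ref{se:adv} and \ref{se:nonlinear} give error bounds for trained networks, first for linear advection and then for nonlinear PDEs. Section \ref{se:examples} returns to the three equations considered in \cite{cjmo}, and section \ref{se:conc} discusses limitations and open questions.

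\section{Convolutional networks trained with noise}\label{se:setting}

We work on the unit torus in $d$ dimensions, with a uniform grid of mesh size $h$ and the norm $\|U\|^2=h^d\sum_x|U(x)|^2$. Fix $r\ge1$, and set $N=2r+1$ and $X=\{-r,\dots,r\}$. A map on grid functions is \emph{local} if it has the form
\[
(\cN U)(x)=\nn\big((U(x+hj))_{j\in X^d}\big).
\]
Every CNN with unit stride, periodic padding, and receptive field $X^d$ is local, whatever its depth, width, and activation function. All estimates are for sufficiently small $h$, with constants independent of $h$. We write $a\asymp b$ if $a/b$ stays between two positive constants, and $a\ll b$ if $a/b\to0$.

\medskip
\noindent\textbf{Problem:} Let $\cN$ be trained to advance a PDE by one time step $\dt$. Determine whether $\cN^n u(0)$ approximates $u(n\dt)$ for all $n\dt\le T$ as $h\to0$.

\subsection{Training data}

Let $\cV$ be the space of real trigonometric polynomials of degree at most $K$ in each variable, for a fixed $K\ge r$. The initial conditions $u$ used for training follow a centered, translation-invariant, non-degenerate Gaussian law on $\cV$, which does not depend on $h$. We write $Bu=(u(hj))_{j\in X^d}$ for the pixels seen from the origin. By the invertibility of Vandermonde matrices, $B$ is onto, and the functionals $\partial^\gamma u(0)$, $|\gamma|\le N-1$, are linearly independent on $\cV$.

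The label at the grid point $x$ is $Y(u(x+\cdot))$, where $Y$ is a polynomial on $\cV$. This covers the exact flow of a linear PDE with constant coefficients. It also covers an explicit Runge--Kutta step for a finite difference discretization of a PDE with polynomial nonlinearity.

\subsection{Optimization problem and its solution}

We add independent $\mathrm{N}(0,\varepsilon^2)$ noise to each input pixel and minimize the expected squared distance between the output and the clean labels. By translation invariance, the loss equals
\begin{equation}\label{eq:loss}
\mathcal{L}_\varepsilon(\cN)=\E\,\big|\nn(Bu+\varepsilon Z)-Y(u)\big|^2,
\end{equation}
with $Z$ a standard Gaussian vector. Since $Bu+\varepsilon Z$ has a positive density, there is exactly one continuous minimizer, namely
\begin{equation}\label{eq:bayes}
\nn_\varepsilon(v)=\E\,[\,Y(u)\mid Bu+\varepsilon Z=v\,].
\end{equation}
We call the corresponding local map $\cN_\varepsilon$ the \emph{trained network}.

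Finite networks attain this minimum. Indeed, the conditional law of $u$ is Gaussian, with mean linear in $v$ and covariance independent of $v$. Hence $\nn_\varepsilon$ is a polynomial of degree at most $\deg Y$. If $Y$ is linear, so is $\nn_\varepsilon$, and a two-layer $\mathrm{ReLU}$ CNN with two channels represents it \cite[Theorem 2]{cjmo}. If $Y$ is a linear form plus $I$ products of two linear forms, so is $\nn_\varepsilon$, up to a constant. A two-layer $\mathrm{ReLU}^2$ CNN with $4+6I$ channels then represents it \cite[Theorem 1]{cjmo}. Both constructions apply unchanged to filters of width $N$, and further layers of width-one filters give products of higher degree. Thus, in any class of CNNs with receptive field $X^d$ that contains these networks, every global minimizer of \eqref{eq:loss} computes $\cN_\varepsilon$.

\section{Stability of least-squares schemes}\label{se:ls}

In this section $d=1$. Let $P_0,\dots,P_{N-1}$ be the discrete Chebyshev polynomials, orthonormal for the uniform probability measure on $X$ and with positive leading coefficients \cite{szego}. They satisfy
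\[
xP_k=a_{k+1}P_{k+1}+a_kP_{k-1},\qquad a_k=\frac{k\,\kappa_k}{2\sqrt{4k^2-1}},\qquad \kappa_k=\sqrt{N^2-k^2},
\]
with $a_0=a_N=0$. For $k=N-1$ the recurrence holds on $X$. Note that $a_1>a_2>\dots>a_N$.

The least-squares scheme of degree $p$ and Courant number $\nu$ fits a polynomial of degree $p$ to the values on $X$ and evaluates it at $\nu$. Its filter and its symbol are
\[
w^p_j=\frac1N\sum_{k=0}^pP_k(\nu)P_k(j),\qquad g_p(\xi)=\sum_{j\in X}w^p_je^{\ii j\xi}.
\]
The case $p=N-1$ is Lagrange interpolation. For odd $p\le N-2$, we define
\[
\nu_p=\text{the smallest positive zero of }P_{p+1}.
\]
We will show that $|g_p|\le1$ exactly when $|\nu|\le\nu_p$. By symmetry, it suffices to consider $\nu\ge0$ and $0\le\xi\le\pi$.

\subsection{An identity for the symbol}

Define the real functions $J_k(\xi)=\ii^{-k}N^{-1}\sum_{j\in X}P_k(j)e^{\ii j\xi}$. Parseval's identity, the recurrence, and orthogonality give
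\begin{equation}\label{eq:J}
\sum_kJ_k^2=1,\qquad J_k'=a_kJ_{k-1}-a_{k+1}J_{k+1},\qquad J_k(\xi)=c_k\xi^k+\cO(\xi^{k+2}),
\end{equation}
with $c_k>0$. The numbers $q_k=(-1)^{\lfloor k/2\rfloor}P_k(\nu)$ satisfy
\begin{equation}\label{eq:q}
a_{k+1}q_{k+1}-a_kq_{k-1}=(-1)^k\nu q_k .
\end{equation}
Let $p\le N-2$ have either parity. Then $g_p=R+\ii I$, where $R$ and $I$ are the sums of $q_kJ_k$ over the even and the odd $k\le p$, respectively. If $e$ and $o$ denote the even and the odd member of $\{p,p+1\}$, then \eqref{eq:J} and \eqref{eq:q} yield
\[
R'=-\nu I-a_{p+1}q_eJ_o,\qquad I'=\nu R-a_{p+1}q_oJ_e .
\]
Integrating the derivative of $R^2+I^2$, we obtain
\begin{equation}\label{eq:energy}
1-|g_p|^2=2a_{p+1}\big(q_{p+1}H_p+q_pH_{p+1}\big),\qquad H_n(\xi)=\sum_{k\in\mathcal{I}_n}q_k\int_0^\xi J_kJ_n,
\end{equation}
where $\mathcal{I}_n$ is the set of non-negative integers among $n-1,n-3,\dots$

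The integrals in $H_n$ are Wronskians. For $0<\theta<\pi$, write $\tau=\cot\theta$ and
\[
y_k(\theta)=\frac{\sin\theta\,J_k(2\theta)}{\sqrt{2k+1}},\qquad y_{-1}(\theta)=\frac{\cos N\theta}{N},\qquad W_{k,n}=y_ky_n'-y_k'y_n .
\]
The $y_k$ are discrete counterparts of the Riccati--Bessel functions. We derive the classical relations that we need.

\begin{lemma}\label{le:ladder}
For $0\le k\le N-1$ and $1\le n\le N-1$,
\begin{gather}
y_k'=\kappa_ky_{k-1}-k\tau y_k,\qquad y_{k-1}'=k\tau y_{k-1}-\kappa_ky_k,\label{eq:ladder}\\
y_k''+\Big(N^2-\frac{k(k+1)}{\sin^2\theta}\Big)y_k=0,\label{eq:ode}\\
W_{k,n}(\theta)=\frac{(n-k)(n+k+1)}{2\sqrt{(2k+1)(2n+1)}}\int_0^{2\theta}J_kJ_n,\label{eq:wronski}\\
\kappa_nW_{n-1,n}=\kappa_n^2(y_{n-1}^2+y_n^2)-2n\kappa_n\tau y_{n-1}y_n=\sum_{l\ge n}J_l(2\theta)^2 .\label{eq:turan}
\end{gather}
\end{lemma}

\begin{proof}
Since $y_0=\sin(N\theta)/N$, \eqref{eq:ladder} holds for $k=0$. Suppose it holds for some $k$. Differentiating its first relation gives \eqref{eq:ode}. If $k<N-1$, the formula for $J_k'$ reads
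\[
(2k+1)(y_k'-\tau y_k)=k\kappa_ky_{k-1}-(k+1)\kappa_{k+1}y_{k+1}.
\]
Eliminating $y_{k-1}$ gives $y_k'=(k+1)\tau y_k-\kappa_{k+1}y_{k+1}$, the second relation for $k+1$. Differentiating it and using \eqref{eq:ode} gives the first. This proves \eqref{eq:ladder} and \eqref{eq:ode}.

By \eqref{eq:ode}, $W_{k,n}'=(n-k)(n+k+1)y_ky_n/\sin^2\theta$, and \eqref{eq:wronski} follows. The first equality in \eqref{eq:turan} comes from \eqref{eq:ladder}. The second comes from \eqref{eq:wronski} and $(\sum_{l\ge n}J_l^2)'=2a_nJ_{n-1}J_n$.
\end{proof}

\subsection{A lower bound for sums of Wronskians}

The terms of $H_n$ oscillate, so we must exploit cancellation. We interpret their partial sums as signed distances from the vertices of a polygon to a line, and we confine the polygon by nested conics. The idea is modeled on the Tait--Kneser theorem on nested osculating circles \cite{gtt} and on the monotone quadratic forms used for third-order ODEs \cite{lazer}.

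\begin{lemma}\label{le:spiral}
Let $1\le n\le N-1$. Let $\omega_k>0$, $k\in\mathcal{I}_n$, satisfy $\omega_k\kappa_k=\omega_{k-2}\kappa_{k-1}$ for $k\ge2$, and set
\[
S_k=\omega_kW_{k,n}+\omega_{k+2}W_{k+2,n}+\dots+\omega_{n-1}W_{n-1,n}.
\]
Then $S_{n-1}\ge0$ and $S_k\ge-\frac49S_{n-1}$ on $(0,\pi)$, for all $k\in\mathcal{I}_n$.
\end{lemma}

\begin{proof}
The first claim is contained in \eqref{eq:turan}. For the second, by continuity, we may fix $\theta$ with $y_n(\theta)\ne0$.

\emph{Step 1: the polygon.} For $k\in\mathcal{I}_n$, set $\varpi_{k+1}=\omega_k\kappa_{k+1}$ and $\varpi_{k-1}=\omega_k\kappa_k$. The hypothesis makes these definitions consistent. For $l=k\pm1$, let
\[
\delta_k=\omega_ky_k,\qquad \eta_l=\varpi_ly_l,\qquad d_l=\varpi_l(2y_l'+\tau y_l).
\]
With $m=2k+1$, the relations \eqref{eq:ladder} give
\begin{equation}\label{eq:edge}
\begin{aligned}
\eta_{k-1}+\eta_{k+1}&=m\tau\delta_k, & \eta_{k-1}-\eta_{k+1}&=\omega_k(2y_k'-\tau y_k),\\
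d_{k+1}&=2\kappa_{k+1}^2\delta_k-m\tau\eta_{k+1},\quad & d_{k-1}&=m\tau\eta_{k-1}-2\kappa_k^2\delta_k .
\end{aligned}
\end{equation}
Put $\zeta_n=0$ and $\zeta_{k-1}=\zeta_{k+1}+\delta_k$. We consider the polygonal path with vertices $V_l=(\zeta_l,\eta_l)$, $l=n,n-2,\dots$

\emph{Step 2: nested conics.} Define
\[
Q_l=4N^2+3-(2l+1)^2(1+\tau^2),\qquad \Gamma_l(\zeta)=\eta_l^2+2d_l(\zeta-\zeta_l)-Q_l(\zeta-\zeta_l)^2,
\]
and $K_l=\{(\zeta,\eta):\eta^2\le\Gamma_l(\zeta)\}$. Clearly $V_l\in K_l$. Write $A=\zeta-\zeta_{k+1}$ and $A'=\zeta-\zeta_{k-1}$, so that $A-A'=\delta_k$. Since
\[
Q_{k+1}=4\kappa_{k+1}^2-2m-(m+2)^2\tau^2,\qquad Q_{k-1}=4\kappa_k^2+2m-(m-2)^2\tau^2,
\]
we get from \eqref{eq:edge} that
\begin{align*}
\Gamma_{k+1}&=(\eta_{k+1}-m\tau A)^2-4\kappa_{k+1}^2AA'+2mA^2+4(m+1)\tau^2A^2,\\
\Gamma_{k-1}&=(\eta_{k-1}+m\tau A')^2-4\kappa_k^2AA'-2mA'^2-4(m-1)\tau^2A'^2 .
\end{align*}
The two leading squares are equal by \eqref{eq:edge}, and $\kappa_k^2-\kappa_{k+1}^2=m$. Therefore
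\[
\Gamma_{k+1}-\Gamma_{k-1}=2m(A+A')^2+4(m+1)\tau^2A^2+4(m-1)\tau^2A'^2\ge0,
\]
and $K_{k-1}\subset K_{k+1}$.

These sets need not be convex, so we also check the edges. Along $V_l+s(V_{l-2}-V_l)$, the quantity $\Gamma_l(\zeta)-\eta^2$ has the form $s(b_0+b_1s)$. We have just shown that $b_0+b_1\ge0$. By \eqref{eq:edge},
\[
b_0=4\big(\kappa_l^2\delta_{l-1}^2+\eta_l^2-(2l-1)\tau\delta_{l-1}\eta_l\big).
\]
This is non-negative, because \eqref{eq:turan} gives $\kappa_l^2\delta_{l-1}^2+\eta_l^2\ge\max\{0,2l\tau\delta_{l-1}\eta_l\}$. Hence the edge lies in $K_l$, and the whole path lies in $K_n$.

\emph{Step 3: a line that the path cannot cross.} Rescaling the $\omega_k$ and, if necessary, changing the sign of all $y_k$, we assume $\eta_n=1$. Abbreviate $M=2n+1$, $\kappa=\kappa_n$, $\delta=\delta_{n-1}$, and
\[
Q=Q_n=4\kappa^2-2M+4-M^2\tau^2,\qquad D=d_n-2\tau=2\kappa^2\delta-M\tau .
\]
Let $L(\zeta,\eta)=D\zeta-\eta+1$. Since $D=\varpi_n(2y_n'-\tau y_n)$, \eqref{eq:edge} shows that
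\[
L(V_n)=0,\qquad L(V_{k-1})=2\varpi_nS_k .
\]
By \eqref{eq:turan}, the number $\Psi=L(V_{n-2})$ satisfies
\begin{equation}\label{eq:Psi}
\Psi=2(\kappa^2\delta^2+1-2n\tau\delta),\qquad \kappa^2\Psi\ge2M(1+\tau^2),
\end{equation}
where the inequality keeps only the term $l=n$ of the sum in \eqref{eq:turan}.

On the line $L=-2/M$, we have
\[
\eta^2-\Gamma_n(\zeta)=(D^2+Q)\zeta^2+\frac4M(D-M\tau)\zeta+\frac{4(M+1)}{M^2}.
\]
This is positive for all $\zeta$ if
\begin{equation}\label{eq:disc}
(M+1)(D^2+Q)-(D-M\tau)^2=M(D^2+2\tau D+Q)+Q-M^2\tau^2
\end{equation}
is positive. From \eqref{eq:Psi},
\[
D^2+2\tau D+Q=2\kappa^2\Psi-2M\tau^2-2M+4\ge2M\tau^2+2M+4,
\]
so \eqref{eq:disc} is at least $2M^2+2M+4+4\kappa^2$. The line therefore misses $K_n$. The path is connected and starts at $L=0$, so $L>-2/M$ at every vertex.

Finally, \eqref{eq:Psi} gives $\Psi\ge2-2n^2\tau^2/\kappa^2\ge2-n^2\Psi/M$, that is, $\Psi\ge2M/(n+1)^2$. Hence $2/M\le\Psi(n+1)^2/M^2\le\frac49\Psi$, which proves the claim.
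\end{proof}

\subsection{The exact stability interval}

We now compare the coefficients of $H_n$ with the weights $\omega_k$.

\begin{lemma}\label{le:H}
Let $p\le N-2$ be odd and $0\le\nu\le\nu_p$. Then $q_n\ge0$, and $H_n\ge0$ on $[0,\pi]$, for all $0\le n\le p+1$.
\end{lemma}

\begin{proof}
The polynomial $P_n$ has $\lfloor n/2\rfloor$ positive zeros. For $n\le p+1$, interlacing shows that none lies in $(0,\nu_p)$. Hence $q_n\ge0$. Also $H_0=0$, so let $n\ge1$.

Define $\sigma_0=\sigma_1=1$ and $a_{k+1}\sigma_{k+1}=a_k\sigma_{k-1}$, and put $C_k=q_k/\sigma_k\ge0$. Then \eqref{eq:q} becomes
\[
C_{k+1}-C_{k-1}=(-1)^k\nu t_kC_k,\qquad t_k=\frac{\sigma_k}{a_k\sigma_{k-1}},\qquad \frac{t_{k+2}}{t_k}=\frac{a_{k+1}^2}{a_{k+2}^2}\ge1 .
\]
Thus $C_1\le C_3\le\dots\le C_p$. In turn, the differences $C_k-C_{k+2}$, for $k=0,2,\dots,p-1$, are non-negative and non-decreasing. We claim that
\begin{equation}\label{eq:concave}
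C_{k+2}\ge\frac{n-k-1}{n-k+1}\,C_k\qquad\text{whenever }k,k+2\in\mathcal{I}_n .
\end{equation}
For odd $k$ this is clear. For even $k$ we have $n+1\le p+1$, and the claim follows from $C_k\ge C_k-C_{n+1}\ge\frac12(n-k+1)(C_k-C_{k+2})$.

By \eqref{eq:wronski}, $H_n(2\theta)$ is a positive multiple of $\sum_{k\in\mathcal{I}_n}\gamma_k\omega_kW_{k,n}(\theta)$, where
\[
\gamma_k=C_k\tilde\gamma_k,\qquad \tilde\gamma_k=\frac{\sigma_k\sqrt{2k+1}}{\omega_k(n-k)(n+k+1)} .
\]
For $k\le n-3$, the factors $\kappa$ cancel in the quotient
\[
\frac{\tilde\gamma_{k+2}}{\tilde\gamma_k}=\frac{(k+1)(2k+5)}{(k+2)(2k+1)}\cdot\frac{n+k+1}{n+k+3}\cdot\frac{n-k}{n-k-2}.
\]
The first factor is at least $(k+3)/(k+2)$, and the second is at least $(k+2)/(k+3)$. With \eqref{eq:concave}, this gives
\[
\gamma_{k+2}\ge\frac{(n-k)(n-k-1)}{(n-k+1)(n-k-2)}\,\gamma_k .
\]
So $\gamma_k$ is non-decreasing in $k$, and $\gamma_{n-3}\le\frac23\gamma_{n-1}$. Set $\gamma_k=0$ for $k<0$. Summation by parts and lemma \ref{le:spiral} yield
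\[
\sum_{k\in\mathcal{I}_n}\gamma_k\omega_kW_{k,n}=\sum_{k\in\mathcal{I}_n}(\gamma_k-\gamma_{k-2})S_k\ge\Big(\gamma_{n-1}-\frac{13}9\gamma_{n-3}\Big)S_{n-1}\ge0 .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:ls}
Let $p\le N-2$ be odd. Then $\sup_\xi|g_p(\xi)|\le1$ if and only if $|\nu|\le\nu_p$. In that case, $\sup_\xi|g_k(\xi)|\le1$ for every $0\le k\le p$.
\end{theorem}

\begin{proof}
If $0\le\nu\le\nu_p$, then \eqref{eq:energy} and lemma \ref{le:H} give $|g_k|\le1$ for all $k\le p$.

Conversely, let $\nu>0$ and $|g_p|\le1$, and write $w=w^p$. The function
\[
A(\xi)=1-\operatorname{Re}\big(e^{-\ii\nu\xi}g_p(\xi)\big)
\]
is non-negative on $\mathbb{R}$. If it vanished identically, we would have $g_p=e^{\ii\nu\xi}$. Then $w_j$, a non-zero polynomial in $j$ of degree at most $N-2$, would vanish at $N-1$ points. So $A\not\equiv0$.

For odd $s\le p$, let $E_s(y)$ be the Taylor polynomial of $\cos y$ of degree $s-1$, minus $\cos y$. This function has the constant sign $(-1)^{(s-1)/2}$. The filter is exact on polynomials of degree $p$, so $A(\xi)=\sum_jw_jE_s((j-\nu)\xi)$ and $\sum_jw_j(j-\nu)^s=0$. Consequently,
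\[
0<\int_0^\infty\frac{A(\xi)}{\xi^{s+1}}\,d\xi=\sum_jw_j|j-\nu|^s\int_0^\infty\frac{E_s(y)}{y^{s+1}}\,dy=2\sum_{j>\nu}w_j(j-\nu)^s\int_0^\infty\frac{E_s(y)}{y^{s+1}}\,dy .
\]
The exponential sum $s\mapsto\sum_{j>\nu}w_j(j-\nu)^s$ thus alternates in sign at $s=1,3,\dots,p$. By Descartes' rule of signs for exponential sums \cite[Part V]{ps}, the sequence $(w_j)_{j>\nu}$ has at least $(p-1)/2$ sign changes. Hence the polynomial
\[
\sum_{k\le p}P_k(\nu)P_k(x)=a_{p+1}\frac{P_{p+1}(x)P_p(\nu)-P_p(x)P_{p+1}(\nu)}{x-\nu}
\]
has at least $(p-1)/2$ zeros in $(\nu,\infty)$.

This polynomial has exactly as many zeros in $(\nu,\infty)$ as $P_p$. If $P_p(\nu)=0$, this is evident. Otherwise, it holds because $P_{p+1}/P_p$ increases from $-\infty$ to $\infty$ on each component of the complement of the zeros of $P_p$. Therefore all $(p-1)/2$ positive zeros of $P_p$ exceed $\nu$. By interlacing, $P_{p+1}$ has no zero in $(0,\nu]$ other than possibly $\nu_p$.

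If $\nu>\nu_p$, it follows that $q_{p+1}<0$. By \eqref{eq:J}, $H_p\sim c\,\xi^{p+1}$ with $c>0$ and $H_{p+1}=\cO(\xi^{p+3})$ as $\xi\to0$. Then \eqref{eq:energy} gives $|g_p|>1$ for small $\xi>0$, a contradiction.
\end{proof}

\begin{remark}
If $\nu\notin X$, the sign-change argument also applies to the interpolating filter $w^{N-1}$, with $s=1,3,\dots,2r-1$. It shows that stability requires $r$ points of $X$ to the right of $\nu$. We recover the barrier of Iserles and Strang \cite{is}:
\begin{equation}\label{eq:IS}
\sup_\xi|g_{N-1}(\xi)|>1\qquad\text{if }|\nu|>1\text{ and }\nu\notin X .
\end{equation}
\end{remark}

\section{Error bounds for networks trained on linear advection}\label{se:adv}

\subsection{The trained filter}

Let $d=1$. Suppose that $Y$ is linear and that $Y(u)=w^*\cdot Bu+\cO(h^N|u|)$ for a fixed vector $w^*$. Then $\nn_\varepsilon(v)=w\cdot v$, with
\[
w=(\Sigma+\varepsilon^2)^{-1}\E[Y(u)Bu],\qquad \Sigma=\E[Bu(Bu)^T].
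\]
Let $\mu_0\ge\dots\ge\mu_{N-1}$ be the eigenvalues of $\Sigma$, with orthonormal eigenvectors $v_k$. Set $s_k=\mu_k/(\mu_k+\varepsilon^2)$, and let $e_k=N^{-1/2}(P_k(j))_{j\in X}$. The spectral asymptotics in the next lemma are known from the flat limit \cite{bu}. We include a short proof, since we need error terms that are uniform in $\varepsilon$.

\begin{lemma}\label{le:filter}
We have $\mu_k\asymp h^{2k}$ and $v_k\cdot e_l=\cO(h^{|k-l|})$. Moreover, uniformly in $\varepsilon\ge0$,
\begin{equation}\label{eq:filter}
w=\sum_{k=0}^{N-1}s_k\big(w^*\cdot v_k+\cO(h^{N-k})\big)v_k=\sum_{k=0}^{N-1}s_k(w^*\cdot e_k)e_k+\cO(h).
\end{equation}
\end{lemma}

\begin{proof}
By Taylor's formula, $h^{-k}e_k\cdot Bu$ tends to a non-zero multiple of $u^{(k)}(0)$, and these functionals are independent. Hence $v^T\Sigma v\asymp\sum_lh^{2l}(v\cdot e_l)^2$, uniformly in $v$, and likewise $v^T\Sigma^{-1}v\asymp\sum_lh^{-2l}(v\cdot e_l)^2$. The min-max principle gives $\mu_k\asymp h^{2k}$. Taking $v=v_k$ in the two comparisons gives $v_k\cdot e_l=\cO(h^{|k-l|})$. With a suitable choice of signs, $v_k=e_k+\cO(h)$. Finally, by the Cauchy--Schwarz inequality,
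\[
\E[Y(u)\,v_k\cdot Bu]=\mu_k\,w^*\cdot v_k+\cO(h^N\mu_k^{1/2}),
\]
which proves \eqref{eq:filter}.
\end{proof}

\subsection{The CFL condition of the trained network}

Consider $\partial_tu=b\,\partial_xu$, with $\dt=\lambda h$ for a fixed $\lambda>0$, and put $\nu=b\lambda$. We train on the exact labels $Y(u)=u(\nu h)$.

\begin{theorem}\label{thm:adv}
Let $p\le N-2$ be odd and $c>0$.
\begin{enumerate}
\item[(a)] If $|\nu|\le\nu_p$, then $\|\cN_\varepsilon\|\le1+Ch$ for all $\varepsilon\ge ch^{p+1/2}$. For these $\varepsilon$, every smooth solution $u$ satisfies
\[
\max_{n\dt\le T}\|\cN_\varepsilon^nu(0)-u(n\dt)\|\le C_{u,T}\,\varepsilon/h .
\]
The constants do not depend on $\varepsilon$. If $\varepsilon\asymp h^{p+1/2}$, the error is $\cO(h^p)$.
\item[(b)] If $|\nu|>\nu_p$ and $h^{p+1}\ll\varepsilon\ll h^p$, then there is $c'>0$ such that $\|\cN_\varepsilon^n\|\ge(1+c')^n$ for all $n$. For some smooth initial condition, the predictions at time $T$ are unbounded as $h\to0$.
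\item[(c)] The conclusion of (b) also holds if $\varepsilon=0$, $|\nu|>1$, and $\nu\notin X$.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma \ref{le:filter} applies with $w^*=w^{N-1}$, and $\sum_{l\le k}(w^*\cdot e_l)e_l=w^k$. With $s_N=0$, summation by parts gives
\begin{equation}\label{eq:mixture}
w=\sum_{k=0}^{N-1}(s_k-s_{k+1})\,w^k+\cO(h).
\end{equation}
The coefficients are non-negative and sum to $s_0\le1$.

In case (a), $s_{p+1}=\cO(h)$, so the terms with $k>p$ contribute $\cO(h)$. By theorem \ref{thm:ls}, the remaining filters are contractions. Hence $\|\cN_\varepsilon\|\le1+Ch$. For a smooth function $\varphi$, lemma \ref{le:filter} gives $v_k\cdot B\varphi=\cO(h^k)$. The first formula in \eqref{eq:filter} then bounds the local error by
\[
|w\cdot B\varphi-\varphi(\nu h)|\le Ch^N+C\sum_{k=0}^{N-1}\frac{\varepsilon^2h^k}{h^{2k}+\varepsilon^2}.
\]
This is $\cO(\varepsilon)$, and it is $\cO(h^{p+1})$ when $\varepsilon\asymp h^{p+1/2}$. Summing over the $\cO(1/h)$ steps proves (a).

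In case (b), \eqref{eq:mixture} gives $w\to w^p$, and in case (c) it gives $w\to w^{N-1}$. By theorem \ref{thm:ls} and \eqref{eq:IS}, some Fourier mode of the grid is amplified by a factor of at least $1+c'$. After $\lfloor T/\dt\rfloor$ steps, the amplification exceeds every power of $1/h$, whereas each $C^k$ norm of the mode is $\cO(h^{-k})$. The uniform boundedness principle on $C^\infty$ gives the last claim.
\end{proof}

\begin{corollary}
For every $\nu$ and every odd $p$, training with $\varepsilon\asymp h^{p+1/2}$ gives a stable method of order $p$ once $N$ is large enough. If $|\nu|>1$ is not an integer, training without noise gives an unstable method for every $N$.
\end{corollary}

\begin{proof}
As $r\to\infty$, $a_k/r\to k/\sqrt{4k^2-1}$, which are the recurrence coefficients of the orthonormal Legendre polynomials. Hence $\nu_p/r$ tends to the smallest positive zero of the Legendre polynomial of degree $p+1$. Now apply theorem \ref{thm:adv}.
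\end{proof}

\section{Error analysis for nonlinear PDEs}\label{se:nonlinear}

Let $f$ be a polynomial and let $\alpha,\lambda>0$. We consider $\partial_tu=F(u)$ with $\dt=\lambda h^m$, in the two cases
\begin{align*}
m=1:&\quad F(u)=f(u,\nabla u),\\
m=2:&\quad F(u)=\alpha\Delta u+f(u,\nabla u).
\end{align*}
For $m=1$, the local Courant vector of a solution is $\nu(t,x)=\lambda f_{\nabla u}(u,\nabla u)$.

Fix $m\le p\le N-2$. Along solutions, $\partial_t^lu=f_l\big((\partial^\gamma u)_{|\gamma|\le ml}\big)$ for certain polynomials $f_l$. For $\beta=(\beta_\gamma)_{|\gamma|\le p}$, define the Taylor step
\[
\mathcal{T}_h(\beta)=\sum_{0\le l\le p/m}\frac{\dt^l}{l!}f_l(\beta).
\]
We will repeatedly use the following property:
\begin{equation}\label{eq:grading}
\text{each monomial of $\mathcal{T}_h$ that contains $\beta_\gamma$ has a coefficient $\cO(h^{|\gamma|})$.}
\end{equation}
A family of polynomials is called \emph{bounded} if its degrees and coefficients are bounded as $h\to0$. We assume that the labels are consistent, in the sense that
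\begin{equation}\label{eq:labels}
Y(u)=\mathcal{T}_h\big((\partial^\gamma u(0))_{|\gamma|\le p}\big)+h^{p+1}\rho_h(u)
\end{equation}
for a bounded polynomial $\rho_h$ on $\cV$. Any explicit Runge--Kutta finite difference step with local error $\cO(h^{p+1})$ qualifies, whether or not it is stable.

\subsection{Characterization of the trained network}

For $v\in\mathbb{R}^{X^d}$, let $\Pi v$ be its least-squares polynomial of total degree at most $p$. Set
\[
\beta_\gamma(v)=h^{-|\gamma|}\partial^\gamma(\Pi v)(0),\qquad \beta^\perp(v)=h^{-p}(v-\Pi v),\qquad z=(\beta,\beta^\perp).
\]
For a smooth function $\varphi$, Taylor's formula gives
\begin{equation}\label{eq:jets}
\beta_\gamma(B\varphi)=\partial^\gamma\varphi(0)+\cO(h^{p+1-|\gamma|}),\qquad \beta^\perp(B\varphi)=\cO(h).
\end{equation}

\begin{lemma}\label{le:structure}
If $\varepsilon\asymp h^{p+1/2}$, there is a bounded polynomial $\tilde\rho_h$ such that
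\[
\nn_\varepsilon(v)=\mathcal{T}_h(\beta(v))+h^{p+1}\tilde\rho_h(z(v))\qquad\text{for all }v .
\]
\end{lemma}

\begin{proof}
Put $b(u)=\beta(Bu)$. By \eqref{eq:jets}, we can complete $b$ by fixed linear functionals $b'$ to coordinates on $\cV$ that are uniformly equivalent to fixed ones. By \eqref{eq:grading}--\eqref{eq:jets}, $Y-\mathcal{T}_h(b)$ is $h^{p+1}$ times a bounded polynomial.

Let $\Lambda=\operatorname{diag}(h^{|\gamma|})$. There is a fixed positive definite matrix $G$ with $|\Pi v|^2=\beta^T\Lambda G\Lambda\beta$. Split $|Bu-v|^2$ into the range of $\Pi$ and its orthogonal complement. The conditional density of $u$ given $v$ is then proportional to $e^{-\Phi/2}$, where
\[
\Phi(u)=\varepsilon^{-2}(b-\beta)^T\Lambda G\Lambda(b-\beta)+\mathsf{A}(u,u)-2\ell(\beta^\perp,u).
\]
Here $\mathsf{A}(u,u)$ is the precision form of the data plus $\varepsilon^{-2}h^{2p}|\beta^\perp(Bu)|^2$, and $\ell(\beta^\perp,u)=\varepsilon^{-2}h^{2p}\beta^\perp\cdot\beta^\perp(Bu)$. Since $\varepsilon^2\asymp h^{2p+1}$, \eqref{eq:jets} shows that both forms are bounded. Also, $\mathsf{A}$ is uniformly positive definite.

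The conditional mean $\bar u$ is linear in $z$ and minimizes $\Phi$. Comparison with the point $(b,b')=(\beta,0)$ gives $|\bar u|\le C|z|$. The equation $\partial\Phi/\partial b=0$ then gives $|\Lambda G\Lambda(\bar b-\beta)|\le C\varepsilon^2|z|$, and hence
\[
|\bar b_\gamma-\beta_\gamma|\le C\varepsilon^2h^{-p-|\gamma|}|z|\le Ch^{p+1-|\gamma|}|z| .
\]
The fluctuation $u-\bar u$ is a centered Gaussian whose law does not depend on $v$. From the quadratic part of $\Phi$, its covariance is bounded, and $b_\gamma-\bar b_\gamma$ has variance at most $C\varepsilon^2h^{-2|\gamma|}$.

Now take the conditional expectation in \eqref{eq:bayes}. The contribution of $Y-\mathcal{T}_h(b)$ has the required form. So does $\mathcal{T}_h(\bar b)-\mathcal{T}_h(\beta)$, by \eqref{eq:grading}. It remains to expand $\mathcal{T}_h(b)-\mathcal{T}_h(\bar b)$ in powers of $b-\bar b$. The linear terms have mean zero. In a term of higher degree, let $k\le p$ be the largest $|\gamma|$ among its factors $b_\gamma-\bar b_\gamma$. Its coefficient is $h^k$ times a bounded polynomial in $z$, and the Gaussian moment is $\cO(h^{2p+1-2k})$. Since $2p+1-k\ge p+1$, the proof is complete.
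\end{proof}

\subsection{Symbols in several dimensions}

We need two stability bounds that hold in every dimension. The symbol of a linear functional on $\mathbb{R}^{X^d}$ is its value on $(e^{\ii j\cdot\xi})_{j\in X^d}$, for $\xi\in[-\pi,\pi]^d$. Note that $\nu_1^2=a_1^2=r(r+1)/3$.

\begin{lemma}\label{le:multi}
\begin{enumerate}
\item[(a)] If $p=1$ and $|\nu|\le\nu_1$, the symbol $g$ of $v\mapsto(\Pi v)(\nu)$ satisfies $|g|\le1$.
\item[(b)] If $p=3$, $N\ge5$, and $0<\alpha\lambda\le r(r+1)/6$, the symbol $g$ of $v\mapsto(\Pi v+\alpha\lambda\Delta\Pi v)(0)$ satisfies $|g(\xi)|\le1-c|\xi|^2$ for some $c>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We expand in products of the $P_k$ and write $\phi_i=J_0(\xi_i)$. In case (a),
\[
g=\prod_i\phi_i+\ii\,\frac{\nu}{a_1}\cdot\Big(J_1(\xi_i)\prod_{l\ne i}\phi_l\Big)_{i=1}^d .
\]
By the Cauchy--Schwarz inequality and \eqref{eq:J}, $|g|^2\le\prod_i(\phi_i^2+J_1(\xi_i)^2)\le1$.

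In case (b), put $\psi_i=-P_2(0)J_2(\xi_i)$. Theorem \ref{thm:ls} at $\nu=0$ gives $|\phi_i+\psi_i|\le1$. For a set $A$ of coordinates, let
\[
\Phi_A=\prod_{i\in A}\phi_i,\qquad \Psi_A=\sum_{i\in A}\psi_i\Phi_{A\setminus\{i\}},
\]
and omit the subscript for the set of all coordinates. Then $g=\Phi+\vartheta\Psi$, with $\vartheta=1-2\alpha\lambda/a_1^2\in[0,1)$. Since $g=(1-\vartheta)\Phi+\vartheta(\Phi+\Psi)$ and $|\Phi|\le1-c|\xi|^2$, it suffices to prove $|\Phi+\Psi|\le1$.

Let $A=\{i:|\xi_i|\le2\pi/N\}$. For $i\in A$ we have $\phi_i\ge0$, and Sturm comparison of $y_2$ with $y_0$ in \eqref{eq:ode} gives $\psi_i\ge0$. Hence $\Phi_A,\Psi_A\ge0$ and $\Phi_A+\Psi_A\le\prod_{i\in A}(\phi_i+\psi_i)\le1$. On the complement $A'$, we have $|\phi_i|\le1/(N\sin(\pi/N))\le2/5$. If $A'$ has $n\ge1$ elements, then
\[
|\Phi_{A'}+\Psi_{A'}|=\Big|\sum_{i\in A'}(\phi_i+\psi_i)\Phi_{A'\setminus\{i\}}-(n-1)\Phi_{A'}\Big|\le n\big(\tfrac25\big)^{n-1}+(n-1)\big(\tfrac25\big)^n\le1 .
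\]
The identity $\Phi+\Psi=\Phi_A(\Phi_{A'}+\Psi_{A'})+\Psi_A\Phi_{A'}$ finishes the proof.
\end{proof}

\subsection{Convergence of the predictions}

We use the theorem of Lax and Nirenberg \cite{ln}. It states that if finitely many functions $w_j$ are bounded in $C^2$, and $|\sum_jw_j(x)e^{\ii j\cdot\xi}|\le1$ for all $x$ and $\xi$, then $U\mapsto\sum_jw_j(x)U(x+hj)$ has norm at most $1+Ch$ on $L^2(\mathbb{R}^d)$. The constant depends only on the stencil and the $C^2$ bound. By continuity of the coefficients, the estimate holds on each lattice. For periodic coefficients, it passes to periodic grid functions by truncating their periodic extensions. To go from linearized stability to convergence, we follow the method of Strang \cite{strang}.

\begin{theorem}\label{thm:nonlinear}
Assume \eqref{eq:labels} and $\varepsilon\asymp h^{p+1/2}$. Let $u$ be any smooth periodic solution of $\partial_tu=F(u)$ on $[0,T']$, and let $T<T'$. Suppose that one of the following holds:
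\begin{enumerate}
\item[(a)] $m=1$, $d=1$, $p\le N-2$ is odd, and $|\nu(t,x)|\le\nu_p$ everywhere;
\item[(b)] $m=1$, $d\ge1$, $p=1$, and $|\nu(t,x)|\le\nu_1$ everywhere;
\item[(c)] $m=2$, $d\ge1$, $p=3$, $N\ge5$, and $\alpha\lambda\le r(r+1)/6$.
\end{enumerate}
Then
\[
\max_{n\dt\le T}\|\cN_\varepsilon^nu(0)-u(n\dt)\|\le Ch^{p+1-m}.
\]
\end{theorem}

\begin{proof}
\emph{Step 1: an accurate discrete solution.} The local formula defines $\cN_\varepsilon\varphi$ for functions $\varphi$ on the whole torus. Let
\[
\mathcal{R}(\varphi)(t)=\big(\varphi(t+\dt)-\cN_\varepsilon\varphi(t)\big)/\dt .
\]
In this step, $\cO$ refers to every $C^k$ norm in $(t,x)$. Lemma \ref{le:structure} and Taylor's formula with integral remainder give
\[
\mathcal{R}(u)=\cO(h^{p+1-m}),\qquad \mathcal{R}(\varphi)=\partial_t\varphi-F(\varphi)+hE_h(\varphi).
\]
Here $E_h$ is a bounded polynomial in averages of translates of derivatives of $\varphi$. It is therefore Lipschitz on bounded subsets of $C^\infty$, uniformly in $h$.

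Suppose that $\varphi=u+\cO(h)$ and $\mathcal{R}(\varphi)=h^k\psi$, with $k\ge1$ and $\psi=\cO(1)$. Solve the linear transport or parabolic problem
\[
\partial_t\chi=F'(u)\chi-\psi,\qquad \chi(0)=0 .
\]
Then $\chi=\cO(1)$ and $\mathcal{R}(\varphi+h^k\chi)=\cO(h^{k+1})$. Each such correction shortens the time interval by $\dt$. Starting from $u$, finitely many corrections produce a function $\varphi$ on $[0,T]$ with
\[
\varphi(0)=u(0),\qquad \varphi-u=\cO(h^{p+1-m}),\qquad \mathcal{R}(\varphi)=\cO(h^{p+2+d}).
\]

\emph{Step 2: the Jacobian.} We claim that
\begin{equation}\label{eq:jac}
\|\cN_\varepsilon'(V)\|\le1+C\dt\qquad\text{whenever }\max_x|V(x)-\varphi(t,x)|\le h^{p+1}.
\end{equation}
Let $v$ denote the pixels of such a $V$ around $x$. Then $z(v)$ is bounded, and $\beta_\gamma(v)=\partial^\gamma u(t,x)+\cO(h)$ for $|\gamma|\le1$.

Let $m=1$. For any perturbation $e$ we have $|z(e)|\le Ch^{-p}|e|$, so the remainder in lemma \ref{le:structure} contributes $\cO(h|e|)$ to $\nn_\varepsilon'(v)e$. By induction on $l$, the part of order $l$ in the linearization of $f_l$ is $(f_{\nabla u}\cdot\nabla)^l$, with frozen coefficients. The parts of lower order again contribute $\cO(h|e|)$. Thus, with $\nu=\nu(t,x)$,
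\[
\nn_\varepsilon'(v)e=\sum_{l=0}^p\frac1{l!}\big((\nu\cdot\nabla)^l\Pi e\big)(0)+\cO(h|e|)=(\Pi e)(\nu)+\cO(h|e|).
\]
By theorem \ref{thm:ls} or lemma \ref{le:multi}(a), the symbol of the leading term has modulus at most one. The Lax--Nirenberg theorem gives \eqref{eq:jac}.

Let $m=2$. Write $\cN_\varepsilon'(V)=\mathcal{G}+\mathcal{P}$, where $\mathcal{G}$ is the convolution in lemma \ref{le:multi}(b). Let $\mathcal{D}e$ collect the undivided first differences of the grid function $e$. Lemma \ref{le:multi}(b) gives $\|\mathcal{G}e\|^2\le\|e\|^2-c\|\mathcal{D}e\|^2$. The operator $\mathcal{P}$ comes from $\dt f$ and $h^4\tilde\rho_h$. Every component of $z$ except $\beta_0$ vanishes on constants, so
\[
\|\mathcal{P}e\|\le Ch^2\|e\|+Ch\|\mathcal{D}e\| .
\]
By Young's inequality,
\[
\|(\mathcal{G}+\mathcal{P})e\|^2\le\|e\|^2-c\|\mathcal{D}e\|^2+2\|e\|\|\mathcal{P}e\|+\|\mathcal{P}e\|^2\le(1+Ch^2)\|e\|^2,
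\]
which proves \eqref{eq:jac}.

\emph{Step 3: accumulation of errors.} Let $e^n=\cN_\varepsilon^nu(0)-\varphi(n\dt)$, so that $e^0=0$. As long as $\max_x|e^n|\le h^{p+1}$, the mean value theorem and \eqref{eq:jac} give
\[
\|e^{n+1}\|\le(1+C\dt)\|e^n\|+C\dt\,h^{p+2+d}.
\]
By Gronwall's inequality, $\|e^{n+1}\|\le C_Th^{p+2+d}$. Hence $\max_x|e^{n+1}|\le h^{-d/2}\|e^{n+1}\|\le h^{p+1}$ for small $h$, and the induction continues up to time $T$. The theorem follows from $\varphi-u=\cO(h^{p+1-m})$.
\end{proof}

\begin{remark}
The constant $\nu_p$ in (a) cannot be increased, since linear advection is a special case and theorem \ref{thm:adv}(b) applies to it. We do not claim that the constant in (c) is optimal.
\end{remark}

\section{Examples}\label{se:examples}

The experiments of \cite{cjmo} use finitely many samples, uniform noise, several substeps with shared weights, and a multi-step loss. Our comparisons with them are therefore qualitative.

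\subsection{Linear advection equation}

We have $\nu_1=\sqrt{(N^2-1)/12}$, and $\nu_3$ is the smallest positive root of
\[
x^4-\frac{3N^2-13}{14}\,x^2+\frac{3(N^2-1)(N^2-9)}{560}.
\]
For $N=9$, this gives $\nu_1\approx2.58$ and $\nu_3\approx1.47$. For $N=41$, it gives $\nu_1\approx11.83$ and $\nu_3\approx6.96$. Take, for instance, $N=9$ and $\nu=2.5$. The trained network converges with $\varepsilon=h^{3/2}$, but it is exponentially unstable with $\varepsilon=h^{7/2}$ or $\varepsilon=0$. With $N=41$, the choice $\varepsilon=h^{7/2}$ becomes stable and gives order three, while $\varepsilon=0$ remains unstable.

\subsection{Heat equation}

Let $d=1$ and take the exact flow as the label. Lemma \ref{le:filter} applies with a symmetric $w^*$ whose entries sum to one. If $h^2\ll\varepsilon\ll1$, then \eqref{eq:filter} shows that $w$ tends to the moving average on $X$. At a point where $\varphi=\varphi'=0$, the network predicts $\frac12a_1^2h^2\varphi''+o(h^2)$, whereas the correct value is $\alpha\lambda h^2\varphi''+o(h^2)$. The scheme is thus inconsistent whenever $\alpha\lambda\ne a_1^2/2$.

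Diffusion therefore tolerates less noise than advection, for which $\varepsilon\ll h$ suffices for consistency. This agrees with the loss of accuracy reported in \cite{cjmo}, where $\varepsilon$ is much larger than $h^2$. With $N\ge5$ and $\varepsilon\asymp h^{7/2}$, theorem \ref{thm:nonlinear}(c) gives second-order convergence for $\alpha\lambda\le r(r+1)/6$.

\subsection{Fisher equation}

Consider $\partial_tu=\alpha\Delta u+u(1-u)$ with $d=2$. Generate the labels by one explicit Euler step with the five-point Laplacian. They satisfy \eqref{eq:labels} with $p=3$ and contain one quadratic interaction. The trained network is therefore realized by the two-layer, ten-channel $\mathrm{ReLU}^2$ architecture of \cite{cjmo}, with $N\times N$ and $1\times1$ filters. For $N=5$ and $\varepsilon\asymp h^{7/2}$, it converges with order two whenever $\alpha\dt/h^2\le1$. The scheme that produced the labels is unstable for $\alpha\dt/h^2>1/4$. This is a nonlinear instance of the phenomenon studied in \cite{koehler}, where an emulator outperforms the solver it was trained on.

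\section{Conclusion and further work}\label{se:conc}

We have shown that minimizing a noise-injected loss over convolutional networks defines a convergent numerical method under explicit conditions. The noise level selects the order, and the order and the receptive field determine the CFL condition. For first-order equations in one dimension, we found this condition exactly at every odd order.

The results concern global minimizers of the expected one-step loss, with Gaussian data and noise, and smooth solutions. They do not cover finite samples, the dynamics of the optimizer, or architectures that exclude the minimizer \eqref{eq:bayes}, as weight sharing across substeps may do. For nonlinear equations we have treated only $\varepsilon\asymp h^{p+1/2}$.

Two stability questions also remain open. For even degrees, theorem \ref{thm:ls} gives a sufficient condition but not the exact interval. For advection in several dimensions, we have treated only $p=1$. The proof of theorem \ref{thm:nonlinear} applies to any order and dimension once the symbol of $v\mapsto(\Pi v)(\nu)$ is known to be bounded by one.

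\end{document}
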